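\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Convergence of Homotopy Sparse Coding by Error Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zarka, Thiry, Angles and Mallat on the exponential convergence of homotopy sparse coding networks, with the same hypotheses and constants. The error of each layer is exactly the target code, clipped at a level close to the threshold. One bound on this level controls both the support and the amplitude of the error. The induction needs no initial estimate, because it starts from virtual layers which all output zero. The same argument applies to signed codes.
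\end{abstract}

\section{Introduction}

Iterated thresholding algorithms compute sparse codes by alternating a linear operator and a pointwise non-linearity \citep{daubechies}. Unrolling them defines a neural network \citep{gregor}, whose depth is set by the speed of convergence. \citet{zarka} use such a network, with ReLUs and geometrically decreasing thresholds, to learn a dictionary for ImageNet classification. Their Theorem 3.1 states that, under a coherence condition, no layer selects a wrong dictionary vector and the error decays exponentially down to the noise level. This paper shows that the whole theorem follows from one identity and one estimate.

Coherence was used by \citet{maleki} to analyze iterated thresholdings with varying thresholds. The simplest earlier argument that we know for geometric thresholds is due to \citet{jiao}. It propagates a support inclusion and an error bound, with one calculation outside the support and another one inside, and it assumes that the first threshold is large enough to start the induction. \citet{zarka} adapt it to positive codes and auxiliary matrices. They add a third calculation, in order to start from a threshold computed from the input. Related results for learned networks have thresholds defined from worst case errors. Their proofs also establish a support inclusion first and then estimate the error \citep{chen,liu,melnyk}.

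We rely instead on a classical property of soft thresholding. If the threshold dominates the noise then estimated coefficients are never larger in amplitude than the true ones \citep{donoho}. \citet{wu} observed this underestimation in unrolled networks, and introduced gates to compensate for it. Here it becomes the induction hypothesis. The paper makes two contributions:

\begin{itemize}
\item A proof of the theorem of \citet{zarka} from an exact recursion on the error. It treats all coordinates alike and uses the coherence once.
\item An initialization of the induction at negative depth, which removes the separate estimate on the size of the unknown code.
\end{itemize}

Section \ref{review} recalls the algorithm. Section \ref{conv} explains both ideas and states the theorem, whose complete proof is in Appendix \ref{proof}. Section \ref{comp} compares it with earlier proofs and considers signed codes.

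\section{Homotopy Sparse Coding}
\label{review}

Let $D$ be a real dictionary matrix with columns $D_m$. A positive $\ell^0$ sparse code of a vector $\beta$ is a vector $\alpha^0 \geq 0$ having as few non-zero coefficients as possible, subject to $\|\beta - D\alpha^0\| \leq \sigma$. Let $W$ be an auxiliary matrix of the same size as $D$. Its normalization and its mutual coherence with $D$ are given by
\[
W_m^t D_m = 1 ~~\mbox{and}~~ \widetilde\mu = \max_{m \neq m'} |W_m^t D_{m'}| .
\]
All entries of $W^t D - Id$ thus have an absolute value at most $\widetilde\mu$, which is the only property of these matrices that we need.\footnote{\citet{zarka} write the normalization as $|W_m^t D_m| = 1$ in their text, and use $W_m^t D_m = 1$ in their proof. The sign is necessary: if $D = Id$, $W = -Id$ and $\beta = \alpha^0 = (1,0)$ then $\widetilde\mu = 0$ but $\alpha_n = 0$ for all $n$.}

Inequalities, minima, absolute values and the ReLU $\rho(a) = \max(a,0)$ are applied to vectors coordinate by coordinate, and a scalar is identified with a constant vector. The generalized Iterative Soft Thresholding Continuation (ISTC) algorithm of \citet{zarka} starts from $\alpha_0 = 0$ and computes
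\begin{equation}
\label{istc}
\alpha_n = \rho\big(\alpha_{n-1} + W^t(\beta - D\alpha_{n-1}) - \lambda_n\big)
~~\mbox{with}~~ \lambda_n = \lambda_{\max}\,\gamma^{-n} .
\end{equation}
Choosing $W = D$ gives a positive version of the algorithm of \citet{jiao}, whereas ALISTA \citep{liu} chooses a $W$ which minimizes $\widetilde\mu$.

\section{Exponential Convergence by Error Clipping}
\label{conv}

\paragraph{Clipped errors}
Let us write $w = \beta - D\alpha^0$ and $e_n = \alpha^0 - \alpha_n$. Since $a - \rho(a - b) = \min(a,b)$, the iteration (\ref{istc}) is equivalent to
\[
e_n = \min(\alpha^0,\, \lambda_n - r_n) ~~\mbox{with}~~ r_n = (W^t D - Id)\, e_{n-1} + W^t w .
\]
The error is therefore the code $\alpha^0$ clipped at the level $\lambda_n - r_n$. If $\|r_n\|_\infty \leq \lambda_n$ then this level is between $0$ and $2\lambda_n$. Clipping at such a level preserves the zeros of $\alpha^0$ and leaves no coefficient above $2\lambda_n$. These are the two conclusions of the theorem.

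\paragraph{Virtual layers}
If $\lambda_n \geq \|W^t\beta\|_\infty$ then the layer (\ref{istc}) maps $0$ to $0$. This is the usual starting point of a homotopy path \citep{osborne}. We can thus insert layers of index $n \leq 0$ in front of the network without modifying its output. Their thresholds grow without bound when $n$ goes to $-\infty$, while their error remains equal to $\alpha^0$. Far enough back, the error is below $2\lambda_n$ and there is nothing to verify. The ordinary induction step then carries this bound up to $n = 0$ and beyond.

\begin{theorem}[\citealp{zarka}]
\label{main}
Let $\alpha^0 \geq 0$ have at most $s$ non-zero coefficients, and let $w = \beta - D\alpha^0$. Suppose that
\begin{equation}
\label{hyp}
\gamma > 1~,~~ 2\gamma\widetilde\mu s < 1 ~~\mbox{and}~~ \lambda_{\max} \geq \|W^t\beta\|_\infty .
\end{equation}
For all $n \geq 0$ such that
\begin{equation}
\label{floor}
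\lambda_n \geq \lambda_* = \frac{\|W^t w\|_\infty}{1 - 2\gamma\widetilde\mu s}~,
\end{equation}
the iterations (\ref{istc}) satisfy
\begin{equation}
\label{inv}
0 \leq \alpha^0 - \alpha_n \leq \min(\alpha^0,\, 2\lambda_n) .
\end{equation}
In particular, $\alpha_n$ vanishes outside the support of $\alpha^0$, and
\[
\|\alpha_n - \alpha^0\|_\infty \leq 2\,\lambda_{\max}\,\gamma^{-n} .
\]
\end{theorem}

Appendix \ref{proof} gives the proof, which uses no external result. The first two conditions in (\ref{hyp}) are equivalent to $s\widetilde\mu < 1/2$ and $1 < \gamma < (2\widetilde\mu s)^{-1}$. Taking for $\alpha^0$ the positive $\ell^0$ sparse code of $\beta$ thus gives exactly Theorem 3.1 of \citet{zarka}. The bound (\ref{inv}) is slightly more precise than their statement, since it also shows that $\alpha_n$ approaches $\alpha^0$ from below.

The coherence hypothesis remains restrictive. \citet{zarka} observe a fast convergence on ImageNet with $s\widetilde\mu \approx 60$, which is explained neither by their proof nor by this one.

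\section{Comparison and Extension}
\label{comp}

\subsection{Comparison with Earlier Proofs}

Earlier proofs are already elementary, and our estimate of $r_n$ is the coherence calculation of \citet{jiao} and \citet{zarka}. The simplification comes from the steps which are no longer needed around it, listed in Table \ref{table}.

Both earlier proofs bound the error with a scalar inequality, which for a ReLU is $|\rho(a + r - \lambda) - a| \leq \lambda + |r|$ when $a \geq 0$. This inequality does not show that the error vanishes if $a = 0$ and $|r| \leq \lambda$. The support must then be controlled by a second argument. The clipping identity loses no information, so one argument is enough.

To start the induction, \citet{zarka} prove that $\|\alpha^0\|_\infty \leq 2\lambda_{\max}$. They expand $W^t\beta$, apply the coherence bound, and solve the resulting inequality for $\|\alpha^0\|_\infty$. With virtual layers this bound is a consequence of the induction, namely the case $n = 0$ of (\ref{inv}).

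\begin{table}[h]
\caption{Steps used in three convergence proofs of ISTC.}
\label{table}
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & \citet{jiao} & \citet{zarka} & This paper \\
\hline
First threshold & assumed large & $\geq \|W^t\beta\|_\infty$ & $\geq \|W^t\beta\|_\infty$ \\
\hline
Coherence estimates & 2 & 3 & 1 \\
\hline
Separate support argument & yes & yes & no \\
\hline
Restricted sub-dictionaries & yes & yes & no \\
\hline
Preliminary bound on $\|\alpha^0\|_\infty$ & assumed & proved & not needed \\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Signed Codes}

The analysis of \citet{jiao} covers signed codes and several iterations per threshold. We verify that the simplification carries over to this setting, and hence is not a consequence of positivity. The ReLU is replaced by the soft thresholding $T_\lambda(a) = {\rm sign}(a)\,\rho(|a| - \lambda)$:
\begin{equation}
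\label{signed}
\alpha_n = T_{\lambda_n}\big(\alpha_{n-1} + W^t(\beta - D\alpha_{n-1})\big) ~~\mbox{with}~~ \alpha_0 = 0 .
\end{equation}
The error is then clipped on both sides. The argument does not require $\alpha^0$ to be exactly sparse.

\begin{proposition}
\label{prop}
Let $\alpha^0$ be any real vector, $w = \beta - D\alpha^0$ and $\gamma > 1$. Consider positive thresholds with $\lambda_0 \geq \|W^t\beta\|_\infty$ and $\lambda_n \leq \lambda_{n-1} \leq \gamma\lambda_n$ for $1 \leq n \leq N$. If $\lambda = \lambda_N$ satisfies
\begin{equation}
\label{gen}
\widetilde\mu \sum_m \min\big(|\alpha^0(m)|,\, 2\gamma\lambda\big) + \|W^t w\|_\infty \leq \lambda
\end{equation}
then the iterations (\ref{signed}) satisfy $|\alpha^0 - \alpha_n| \leq \min(|\alpha^0|,\, 2\lambda_n)$ for $0 \leq n \leq N$.
\end{proposition}

It is proved in Appendix \ref{proof2}. If $\alpha^0$ has $s$ non-zero coefficients then the sum in (\ref{gen}) is at most $2\gamma s\lambda$. When $2\gamma\widetilde\mu s < 1$, condition (\ref{gen}) therefore holds for all $\lambda \geq \lambda_*$, and we get the same support inclusion and error bound $2\lambda_n$ as in Theorem \ref{main}.

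\section{Conclusion}

The error of a homotopy thresholding network is a clipped copy of the code that it approximates. Support inclusion and exponential convergence both result from a single bound on the clipping level. Extending the network to negative depths lets the same bound handle the initialization, for positive as well as signed codes.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{main}}
\label{proof}

Suppose that $\lambda_{\max} > 0$. For $n < 0$ we set $\alpha_n = 0$ and $\lambda_n = \lambda_{\max}\gamma^{-n}$. The iteration (\ref{istc}) then holds for all $n \in \mathbb{Z}$, because $\rho(W^t\beta - \lambda_n) = 0$ for $n \leq 0$. Let
\[
e_n = \alpha^0 - \alpha_n ~~\mbox{and}~~ r_n = (W^t D - Id)\, e_{n-1} + W^t w .
\]
Inserting $\beta = D\alpha^0 + w$ in (\ref{istc}) gives $\alpha_n = \max(\alpha^0 + r_n - \lambda_n,\, 0)$, which means that
\begin{equation}
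\label{clip}
e_n = \min(\alpha^0,\, \lambda_n - r_n) .
\end{equation}

We show by induction that $0 \leq e_n \leq \min(\alpha^0, 2\lambda_n)$ as long as $\lambda_n \geq \lambda_*$. This is true for all sufficiently negative $n$, since $e_n = \alpha^0 \geq 0$ and $\lambda_n \to \infty$ when $n \to -\infty$. If it is true for $n-1$ then $e_{n-1}$ has at most $s$ non-zero coefficients, all in $[0, 2\gamma\lambda_n]$. The entries of $W^t D - Id$ are in $[-\widetilde\mu, \widetilde\mu]$, so (\ref{floor}) gives
\[
\|r_n\|_\infty \leq 2\gamma\widetilde\mu s\,\lambda_n + (1 - 2\gamma\widetilde\mu s)\,\lambda_* \leq \lambda_n .
\]
Hence $0 \leq \lambda_n - r_n \leq 2\lambda_n$, and (\ref{clip}) proves the property for $n$.

In the degenerate case $\lambda_{\max} = 0$, conditions (\ref{hyp}) and (\ref{floor}) force $W^t\beta = 0$ and $\lambda_* = 0$, so all $\alpha_n$ vanish. Any first threshold $\epsilon > 0$ is then also admissible, and the result above for $n = 0$ gives $0 \leq \alpha^0 \leq 2\epsilon$. Thus $\alpha^0 = 0$ and (\ref{inv}) holds. \hfill$\square$

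\subsection{Proof of Proposition \ref{prop}}
\label{proof2}

For $n < 0$ we set $\alpha_n = 0$ and $\lambda_n = \lambda_0\gamma^{-n}$. Since $T_{\lambda_n}(W^t\beta) = 0$ for $n \leq 0$, the iteration (\ref{signed}) holds for all $n \leq N$. The left side of (\ref{gen}) divided by $\lambda$ is a non-increasing function of $\lambda$, so (\ref{gen}) holds for every $\lambda_n$ with $n \leq N$.

With $e_n$ and $r_n$ defined as above, $\alpha_n = T_{\lambda_n}(\alpha^0 + r_n)$. Since $T_\lambda(a)$ is the median of $a - \lambda$, $0$ and $a + \lambda$,
\[
e_n = {\rm median}\,(-\lambda_n - r_n,\; \alpha^0,\; \lambda_n - r_n) .
\]
The bound $|e_n| \leq \min(|\alpha^0|, 2\lambda_n)$ is true for all sufficiently negative $n$. If it is true for $n - 1$, with $n \leq N$, then $\lambda_{n-1} \leq \gamma\lambda_n$ and (\ref{gen}) give
\[
\|r_n\|_\infty \leq \widetilde\mu\,\|e_{n-1}\|_1 + \|W^t w\|_\infty \leq \lambda_n .
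\]
Each $e_n(m)$ is therefore obtained by clipping $\alpha^0(m)$ to an interval which contains $0$ and is included in $[-2\lambda_n, 2\lambda_n]$. This proves the bound for $n$. \hfill$\square$

\end{document}
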